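# The Number Format Determines the Complexity of Verifying Quantised Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reachability for feedforward neural networks (FNN) that are evaluated in a given fixed- or floating-point format and checked against bit-vector specifications. We assign to each format a *length* and a *bandwidth*. Up to polynomial factors, the bandwidth is exactly the nondeterministic space that verification needs when its time is polynomial in the length. For every regularly growing family of formats, this gives completeness for an explicit simultaneous time-space class.

In floating point, the problem is NP-complete for polynomial precision and arbitrary exponent width, PSPACE-complete for logarithmic exponent width, and NEXPTIME-complete in general. This extends a theorem of Alsmann, Lange and Sälzer and answers their open question. In fixed point, rounding the weights makes the problem NEXPTIME-complete too, which corrects their PSPACE bound. In both arithmetics, NEXPTIME-hardness holds for one fixed single-layer network with a fixed specification, the format being the only input.

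## 1 Introduction

A trained FNN is usually described by rational parameters but executed in a finite number format. A safety guarantee for the executed network has to refer to that format. The underlying decision problem is *reachability*, the complement of safety: is some admissible input mapped to a bad output?

With exact arithmetic and linear specifications, reachability is NP-complete [Katz et al., 2017; Sälzer and Lange, 2021]. Henzinger et al. [2021] considered bit-vector (BV) specifications and bit-widths written in binary. For integer networks in which every neuron has its own shift amount, they proved PSPACE-hardness and noted membership in NEXPTIME.

Alsmann, Lange and Sälzer [2026] formulated the problem $\mathrm{Reach}(\mathcal F,\mathrm{BV})$, in which an ordinary rational FNN is run in a format given as part of the input. Their Theorem 9 states PSPACE-completeness for fixed point, and for floating point with constant exponent width. For general floating point they leave a gap between PSPACE and NEXPTIME.

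We determine how the complexity of this problem depends on the format. Two numbers are decisive. A floating-point format with $p$ mantissa bits and $e$ exponent bits has length $p$ and bandwidth $\min(p,2^e)$. A fixed-point format with $b$ bits, $f$ of them fractional, has length $b$ and bandwidth about $\min(f,b/f)$. Length corresponds to time and bandwidth to space, in the upper bound and in a lower bound that applies to each individual format. The consequences include the following.

1. The floating-point PSPACE bound extends from constant to logarithmic exponent width. Beyond that, the problem passes through the intermediate time-space classes and reaches NEXPTIME-completeness.
2. With polynomial precision, the problem is in NP even if the exponent has exponentially many bits.
3. In fixed point, the problem is PSPACE-complete if $f$ or $b/f$ is polynomial, but NEXPTIME-complete at $f\approx\sqrt b$. So the unrestricted fixed-point claim of Alsmann et al. can hold only if PSPACE = NEXPTIME.
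4. NEXPTIME-hardness needs no variation in the network or the specification.

Two earlier lines of work guide the proofs. Kovásznai, Fröhlich and Biere [2016] showed that bit-vector satisfiability is NP-complete with bitwise operations, PSPACE-complete with shifts by one, and NEXPTIME-complete with shifts by arbitrary constants. Monien and Sudborough [1985] connected bandwidth restrictions with simultaneous time-space classes. In $\mathrm{Reach}(\mathcal F,\mathrm{BV})$, neither the network nor the specification has an operation for long shifts. Our task is to find out exactly which shifts the arithmetic itself provides.

Section 2 fixes the semantics, and Section 3 states the classification. Sections 4 and 5 prove the upper and lower bounds. Section 6 summarises the results, and three proofs are deferred to the appendix.

## 2 Preliminaries

**Numbers and machines.** Numbers, including the parameters of a format, are written in binary unless stated otherwise. The size of an instance is denoted by $n$. The class $\mathrm{NTISP}(T,S)$ contains the languages accepted by a nondeterministic Turing machine in time $O(T)$ and, simultaneously, space $O(S)$. Completeness refers to polynomial-time many-one reductions.

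**Finite-width arithmetics.** We use the number sets of [Alsmann et al., 2026, Section 2], with zero included in floating point, and the standard encodings and rounding modes. A rounding mode is either *directed* (down, up, towards zero) or *nearest* (ties to even, ties away from zero). Our results hold for each of these five modes.

The format $\mathrm{Fix}(b,f)$, with $f\ge0$ and $b\ge f+3$, consists of the numbers $k2^{-f}$ for integers $-2^{b-1}\le k<2^{b-1}$. They are encoded by $k$ in two's complement. The map $\mathrm{rd}$ rounds to $2^{-f}\mathbb Z$ and then either saturates or wraps around modulo $2^{b-f}$. Both overflow modes are allowed.

The format $\mathrm{Float}(p,e)$, with $p\ge1$ and $e\ge3$, has bias $B=2^{e-1}-1$. It consists of $0$ and the numbers
$$\pm(1+X2^{-p})\,2^{E-B},\qquad 0\le X<2^p,\quad 1\le E\le 2B .$$
As in IEEE 754, the encoding lists the sign, the exponent field $E$ and the mantissa $X$, from the most to the least significant bit. Zero is the all-zero word. The map $\mathrm{rd}$ rounds to this set and clamps values beyond its extremes. Under ties-to-even, a tie involving $0$ goes to $0$.

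**The rounding test.** The *type* of a representable number $z$ records its last bit and whether it is negative, zero or positive. In fixed point, it also records whether $z$ is the least or the greatest number. In floating point, it also records which of $X=0$, $X=2^p-1$, $E=1$ and $E=2B$ hold. Without wrap-around,
$$\mathrm{rd}(v)=z\iff z-\alpha\prec v\prec' z+\beta, \tag{1}$$
where $\prec,\prec'\in\{<,\le\}$. Each of $\alpha,\beta$ is zero, half or all of the distance to the corresponding neighbour of $z$, or $\infty$ if there is none. The type determines all these choices.

In floating point, a finite nonzero $\alpha$ or $\beta$ equals $2^{j+E-B}$, where $-p-2\le j\le1$ and $j$ is determined by $p$ and the type. With wrap-around, $\mathrm{rd}(v)=z$ iff the corresponding test in the grid $2^{-f}\mathbb Z$ holds for $z+j2^{b-f}$, for some integer $j$.

**Feedforward neural networks.** An FNN $N$ is a composition of layers $\boldsymbol x\mapsto\mathrm{relu}(\boldsymbol A\boldsymbol x+\boldsymbol b)$ with rational parameters. Its quantisation $N|_{\mathbb F}$ replaces each parameter $w$ by $\hat w=\mathrm{rd}(w)$ and rounds after every operation. Sums are taken in any order fixed in advance. An evaluation is thus a sequence of $O(n)$ *steps* of the forms
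$$z=\mathrm{rd}(w),\qquad z=\mathrm{rd}(\hat wx),\qquad z=\mathrm{rd}(x+y),\qquad z=\mathrm{relu}(x).$$

**Bit-vector logic.** Terms are built from variables and binary constants with the bitwise operations $\sim$, $\&$ and $\mid$. A BV formula is a Boolean combination of equations between terms, called atoms. We identify a word of length $L$ with an integer in $[0,2^L)$, and with the set of its 1-positions. We write $u[i]$ for bit $i$ of $u$, which is $0$ outside $[0,L)$. The notation $u\subseteq v$ abbreviates $u\mathbin\&{\sim}v=0$.

## 3 Verifying FNN in a Given Format: Overview

**$\mathrm{Reach}(\mathcal F,\mathrm{BV})$:** the input consists of a format $\mathbb F$, a rational FNN $N$, and BV formulas $\varphi_1,\varphi_2$ over the encodings of its inputs and outputs, respectively. The instance is *positive* if some vector $\boldsymbol x$ over $\mathbb F$ has $\boldsymbol x\models\varphi_1$ and $N|_{\mathbb F}(\boldsymbol x)\models\varphi_2$.

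Define the *length* $\lambda$ and the *bandwidth* $\kappa$ of a format by
$$
\begin{aligned}
\mathrm{Float}(p,e):&\quad \lambda=p, &&\kappa=\min(p,2^e),\\
\mathrm{Fix}(b,f):&\quad \lambda=b, &&\kappa=\min(g,\lceil b/g\rceil),\quad\text{where } g=\max(f,1).
\end{aligned}
$$

A *scheme* is a sequence of formats $(\mathbb F_k)_{k\ge1}$ such that $\mathbb F_k$ is computable in time polynomial in $k$. We require that its lengths $\lambda_k$ and bandwidths $\kappa_k$ are nondecreasing, that $\lambda_k\ge k$, and that there is a constant $c$ with $\lambda_k^2\le\lambda_{k^c}$ for all $k\ge2$. The last two conditions serve to absorb polynomial overheads.

**$\mathrm{Reach}((\mathbb F_k),\mathrm{BV})$:** the input consists of $N,\varphi_1,\varphi_2$ and a unary number $k$. The question is whether $(\mathbb F_k,N,\varphi_1,\varphi_2)$ is positive.

**Theorem 1.** *For every scheme, $\mathrm{Reach}((\mathbb F_k),\mathrm{BV})$ is complete for*
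$$\bigcup_{c\ge1}\mathrm{NTISP}\big(\lambda_{n^c},\ n^c\,\kappa_{n^c}\big).$$
*Hardness holds for FNN with a single layer.*

The following special cases concern familiar classes.

**Corollary 2.** *Fix $c\ge1$. In floating point, $\mathrm{Reach}(\mathcal F,\mathrm{BV})$ is*

- *NP-complete if $p$ is unary, even with $e$ binary;*
- *PSPACE-complete if $e\le c\log_2 n$, and also for each fixed $e$;*
- *NEXPTIME-complete in general, even with $e$ unary.*

*In fixed point it is*

- *PSPACE-complete if $f\le n^c$, if $b\le n^cf$, or if all weights are representable;*
- *NEXPTIME-complete in general.*

Both statements are proved in Section 5.

## 4 Verifying FNN in a Given Format: Upper Bounds

**Theorem 3.** *$\mathrm{Reach}(\mathcal F,\mathrm{BV})$ is decidable nondeterministically in time $\mathrm{poly}(n,\lambda)$ and, simultaneously, space $\kappa\cdot\mathrm{poly}(n)$.*

Like Alsmann et al., we check linear constraints by propagating carries, cf. [Wolper and Boigelot, 2000]. However, we visit the bit positions by residue classes instead of by significance. This makes certain exponentially long shifts cheap.

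A *bit-linear system* of length $L$ has variables ranging over $[0,2^L)$. It consists of a BV formula of width $L$ and of inequalities
$$\sum_j a_j2^{k_j}Y_j\ge0,\qquad a_j\in\mathbb Z,\quad 0\le k_j\le3L,$$
where each $Y_j$ is a variable or the constant $1$. The numbers $L,a_j,k_j$ are binary. The *shifts* of the system are those $k_j$ for which $Y_j$ is a variable. Equations and strict inequalities are expressible, since all values are integers.

**Lemma 4.** *Suppose we are given a bit-linear system of size $n$ and numbers $1\le q\le L$ and $0\le K\le L$ such that $k\bmod q\le K$ for every shift $k$. Then satisfiability is decidable nondeterministically in time $\mathrm{poly}(n,L)$ and space $(K+1)\lceil L/q\rceil\cdot\mathrm{poly}(n)$.*

*Proof.* Guess truth values for the atoms that make the BV formula true. For each false atom, guess a position at which its two sides differ. What remains of the formula can be checked separately at each position.

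For each inequality, define carries by
$$\gamma_0=0,\qquad \gamma_{i+1}=\Big\lfloor \frac{\gamma_i+\delta_i}{2}\Big\rfloor,\qquad\text{where }\delta_i=\sum_ja_jY_j[i-k_j].$$
By induction, $|\gamma_i|\le\sum_j|a_j|$ and $\gamma_i=\lfloor2^{-i}\sum_{h<i}2^h\delta_h\rfloor$. Hence the inequality holds iff $\gamma_{4L}\ge0$.

Label each position $i\in[0,4L]$ with the $i$-th bits of all variables and the $i$-th carries of all inequalities. A label has polynomial size. Satisfiability now amounts to the existence of a labelling that passes one polynomial-time check per position. The check at $i$ reads only the labels at $i$, at $i+1$, and at $i-k$ for shifts $k$.

Proceed in stages $a=0,\dots,q-1$. In stage $a$, store the labels of all positions whose residue modulo $q$ belongs to
$$\{-K,\dots,0\}\cup\{a-K,\dots,a+1\},$$
and perform the checks at all positions congruent to $a$. All labels needed for these checks are present.

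The residues $-K,\dots,0$ are stored throughout. Any other residue $\rho\in[1,q-K-1]$ is stored exactly in the stages with $\rho-1\le a\le\rho+K$. So each label is guessed only once, and the stages see one consistent labelling. At most $2K+3$ residue classes are stored at a time, and each has $O(\lceil L/q\rceil)$ positions. ∎

A quantised weight may have exponentially many bits, but it introduces only one long shift.

**Lemma 5.** *Given a format and $w\in\mathbb Q$, one can compute in polynomial time rationals $w',w''$ with $\hat w=w'+w''2^{-\pi}$. Here $\pi=f$ in fixed point and $\pi=p$ in floating point.*

Very long exponent fields can be shortened.

**Lemma 6.** *Given $N,\varphi_1,\varphi_2$ and $p$, of total size $n$, one can compute in polynomial time a number $e_0=O(n^2)$ such that, for each rounding mode, the answer in $\mathrm{Float}(p,e)$ is the same for all $e\ge e_0$.*

Both lemmas are proved in the appendix.

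*Proof of Theorem 3.* **Fixed point.** Guess the types of all inputs and intermediate values. Represent each value $x$ by its encoding $X\in[0,2^b)$, so that $x=(X-\varepsilon2^b)2^{-f}$ with $\varepsilon\in\{0,1\}$ known from the type. Inequalities and BV conditions on the last bit enforce the types. A ReLU step becomes $Z=X$ or $Z=0$.

Express every other step by (1). In the case of wrap-around, first guess the integer $j$. It has $O(n)$ bits because $|\hat w|\le|w|+1$. Together with the type of $z$, it determines the sign and parity of the grid point $z+j2^{b-f}$.

Multiply the inequalities by $2^{2f}$. By Lemma 5, values and products turn into
$$2^f(X-\varepsilon2^b)\qquad\text{and}\qquad(w'2^f+w'')(X-\varepsilon2^b).$$
Clear the remaining denominators, which have polynomial size, and add $\varphi_1,\varphi_2$. This gives a bit-linear system of length $b$ whose shifts are $0$ and $f$. The instance is positive iff this system is satisfiable for some guess.

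Lemma 4 with $(q,K)=(b,f)$ needs space $(f+1)\,\mathrm{poly}(n)$. For $f\ge1$, the choice $(q,K)=(f,0)$ needs space $\lceil b/f\rceil\,\mathrm{poly}(n)$. We take the better of the two.

**Floating point with $2^e\le p$.** Here $e\le n$. Guess the types and exponent fields of all values, consistently with one another and with the ReLU steps. Take the mantissas as variables. If an atom of $\varphi_1$ or $\varphi_2$ fails on the sign and exponent bits, replace it by false. Otherwise restrict it to the mantissas.

Enforce the types and steps as above, now multiplying (1) by $2^{2p+B}$. A nonzero value $x$ and a product $\hat wx$ turn into
$$\pm2^{E+p}(2^p+X)\qquad\text{and}\qquad\pm(w'2^{E+p}+w''2^E)(2^p+X).$$
Since $E<2^e\le p$, all exponents lie in $[0,3p]$, including those coming from $\alpha$, $\beta$ and the biases. We obtain a bit-linear system of length $p$ in which every shift is $0$, or is $E$ or $E+p$ for a guessed field $E$. Lemma 4 with $(q,K)=(p,2^e)$ needs space $2^e\,\mathrm{poly}(n)$.

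**Floating point with $2^e>p$.** Now $\kappa=p$. By Lemma 6 we may replace $e$ by $\min(e,e_0)$. Then guess the input and evaluate the network and the formulas directly. School arithmetic performs each step in time $\mathrm{poly}(n,p)$ and space $p\cdot\mathrm{poly}(n)$. No long alignment is needed: if the exponents of two nonzero summands differ by more than $p+3$, only the sign of the smaller one affects the result. ∎

## 5 Verifying FNN in a Given Format: Lower Bounds

We show that each format can simulate machines with the resources of Theorem 3, up to polynomial overheads. Machines have a single one-sided tape, move their head in every step, and start in a non-accepting state.

**Theorem 7.** *Let $M$ be a nondeterministic machine. Given a word $\xi$, a unary number $m\ge1$ and any format $\mathbb F$, one can compute in polynomial time an instance over $\mathbb F$ with a single-layer FNN such that:*

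1. *if the instance is positive, then $M$ accepts $\xi$;*
2. *if $M$ accepts $\xi$ in $t$ steps on at most $m\,\kappa(\mathbb F)$ cells, where $5t^2\le\lambda(\mathbb F)$, then the instance is positive.*

The reduction passes from machines to tilings, then to formulas with two shifts, and finally to networks.

A *domino system* $D$ has tiles in $\{0,1\}^r$. It is given by propositional formulas $I,Z$ on one tile and $H,V$ on two tiles. It *tiles* $\sigma\times t$ if there is a map $\tau\colon[0,\sigma)\times[0,t)\to\{0,1\}^r$ that satisfies $I(\tau(0,0))$, $Z(\tau(\sigma-1,t-1))$ and, wherever defined,
$$H(\tau(i-1,j),\tau(i,j))\qquad\text{and}\qquad V(\tau(i,j-1),\tau(i,j)).$$
The next lemma is the usual encoding of computations by tilings, cf. [van Emde Boas, 1997], with $\mu$ tape cells per tile. The appendix gives the details.

**Lemma 8.** *For fixed $M$, given $\xi$ and a unary $\mu>|\xi|$, one can compute in polynomial time a domino system $D$ with two properties. If $D$ tiles some rectangle, then $M$ accepts $\xi$. If $M$ has an accepting run on $\xi$ of exactly $t$ steps within $\mu\sigma$ cells, then $D$ tiles $\sigma\times t$.*

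A *shift formula* is a BV formula whose only constant is $0$ and whose terms may also use the operations $\ll1$ and $\ll s$, for a formal symbol $s$. It is evaluated *at* a pair $(L,s)$ of positive integers. Words then have length $L$, and $u\ll k=2^ku\bmod2^L$. By naming subterms, we can make it a conjunction of a shift-free formula and of equations $v=u\ll1$ and $v=u\ll s$ between variables.

**Lemma 9.** *From $D$ one can compute in polynomial time a shift formula $\psi_D$ that is satisfiable at $(L,s)$ iff $D$ tiles some $\sigma\times t$ with $\sigma\le s$ and $(t-1)s+\sigma\le L$.*

*Proof.* Read position $i+js$, for $0\le i<s$, as the point $(i,j)$. Put
$$\mathit{all}={\sim}0,\qquad o={\sim}(\mathit{all}\ll1),\qquad\mathit{row}={\sim}(\mathit{all}\ll s).$$
Then $o$ is the origin and $\mathit{row}$ is row $0$. Use variables $\mathit{col}$, $R$ and $\boldsymbol T=(T_1,\dots,T_r)$, and apply propositional formulas bitwise. Let $\psi_D$ be the conjunction of
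$$
\begin{gathered}
\mathit{col}=o\mid(\mathit{col}\ll s),\qquad o\subseteq I(\boldsymbol T),\qquad R\mathbin\&Z(\boldsymbol T)\ne0,\\
R\mathbin\&{\sim}\mathit{col}\subseteq(R\ll1)\mathbin\&H(\boldsymbol T\ll1,\boldsymbol T),\\
R\mathbin\&{\sim}\mathit{row}\subseteq(R\ll s)\mathbin\&V(\boldsymbol T\ll s,\boldsymbol T).
\end{gathered}
$$
The first equation has column $0$ as its only solution. The last two conditions say that $R$ is closed under moving left and down, and that $H$ and $V$ hold within $R$. A point of $R\mathbin\&Z(\boldsymbol T)$ is therefore the upper right corner of a tiled rectangle. Conversely, a tiling gives a solution in which $R$ is its rectangle. ∎

It remains to obtain the two shifts from the arithmetic. In floating point, they come from renormalisation after an exact subtraction.

**Lemma 10.** *From a shift formula $\psi$ one can compute in polynomial time a single-layer FNN $N$ with weights in $\{-1,0,1\}$, and formulas $\varphi_1,\varphi_2$, with the following property. In every format $\mathrm{Float}(p,e)$, the instance is positive iff $\psi$ is satisfiable at $(p,s)$ for some $1\le s\le\min(p,B-2)$.*

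*Proof.* For a $p$-bit word $u$ let $\langle u\rangle=1+u2^{-p}$. If the highest 1 of $u$ is at position $p-k$, then
$$\langle u\rangle-1=2^{-k}\langle u\ll k\rangle. \tag{2}$$
For $k\le B-1$ this number is representable, and its mantissa is $u\ll k$.

*Masks.* The network has four constant neurons with values $\frac12,1,\frac32,2$. We write $[a]$ for the output of the one with value $a$. It also has inputs $x_0,x_1$ and neurons $y_0=\mathrm{relu}(-x_0)$ and $y_1=\mathrm{relu}(x_1)$. Let $\varphi_1$ be $x_1={\sim}x_0$. All further requirements are conjuncts of $\varphi_2$.

Require $y_0=[2]$. Then $x_0=-2$, with encoding $1\,10\cdots0\,0\cdots0$, and hence $x_1=\langle2^p-1\rangle$. Define
$$P=y_1\mathbin\&{\sim}[1],\qquad\mathit{top}=[\tfrac32]\mathbin\&{\sim}[1],\qquad Q=[\tfrac12]\mid[2].$$
The term $P$ marks all mantissa positions, and $\mathit{top}$ marks the highest of them. The term $Q$ marks all exponent positions except the lowest.

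*Words.* For each word variable $u$, including the auxiliary ones below, add an input $x_u$ and a neuron $y_u=\mathrm{relu}(x_u)$. Require $y_u\mathbin\&{\sim}P=[1]$. This says precisely that $x_u=\langle u\rangle$ for a $p$-bit word $u$, namely $y_u\mathbin\&P$.

Any shift-free condition on words can now be expressed by substituting $y_u$ for $u$ and masking both sides of each atom with $P$. Where needed, we also add the neuron $z_u=\mathrm{relu}(x_u-1)$.

*Shift by one.* To express $v=u\ll1$, require $u'=u\mid\mathit{top}$ and $v=z_{u'}\mathbin\&P$, for a fresh word $u'$. This is correct by (2) with $k=1$.

*Choice of $s$.* Using shifts by one, require words $\nu,h$ with
$$\nu\ne0,\qquad(\nu\ll1)\subseteq\nu,\qquad h=\nu\mathbin\&{\sim}(\nu\ll1).$$
The solutions are $\nu=[p-s,p)$ and $h=\{p-s\}$ for $1\le s\le p$. We have $z_h=\mathrm{rd}(2^{-s})$.

If $s\le B-2$, the exponent field of $z_h$ is $B-s\ge2$. Otherwise $2^{-s}\le2^{1-B}$, and the field is $0$ or $1$. So the requirement $z_h\mathbin\&Q\ne0$, which we add, expresses $s\le B-2$.

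*Shift by $s$.* To express $v=u\ll s$, require $u'=(u\mathbin\&{\sim}\nu)\mid h$ and $v=z_{u'}\mathbin\&P$, for a fresh $u'$. The highest 1 of $u'$ is at $p-s$, and $u'$ agrees with $u$ below that position. Correctness follows from (2). ∎

In fixed point, the long shift comes from the error made in quantising a weight.

**Lemma 11.** *From a shift formula $\psi$ one can compute in polynomial time two triples $(N,\varphi_1,\varphi_2)$ with single-layer $N$: one for the choice $s=1$, and one for the choice $s=f\ge1$. They depend on the format $\mathrm{Fix}(b,f)$ only through whether rounding is directed or nearest. For each of them:*

1. *if the instance is positive, then $\psi$ is satisfiable at $(L,s)$ for some $L$;*
2. *if $\psi$ is satisfiable at $(L,s)$ with $L\le b-s-3$, then the instance is positive.*

*For $s=1$, all weights are in $\{0,1,2\}$.*

*Proof.* We measure all values in units of $2^{-f}$, so that they are integers.

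*Excluding overflow.* Take inputs $m_0,m_1$ and neurons $\mathrm{relu}(m_i)$ and $\mathrm{relu}(2m_i)$. In $\varphi_2$, require that $\mathrm{relu}(m_0)\neq0$, that $\mathrm{relu}(2m_0)=\mathrm{relu}(m_1)$, and that both outputs $\mathrm{relu}(2m_i)$ are nonzero and even.

If doubling a positive number overflows, the result is odd under saturation and negative under wrap-around. The requirements therefore hold iff $0<m_0<2^{b-3}$ and $m_1=2m_0$.

Let $\varphi_1$ require $x\subseteq m_0$ for all other inputs $x$. These inputs are then *small*, meaning that they lie in $[0,2^{b-3})$. The choice $m_0=2^{b-3}-1$ admits all small values. With copying and adding neurons, $\varphi_2$ can now impose any BV condition on small inputs and on exact sums of two of them. In particular, it can fix an input to be $1$.

*Words and shift by one.* Require an input $P$ with $P\ne0$ and $P\mathbin\&(P+1)=0$. Thus $P=2^L-1$ for some $L\ge1$. Represent each word variable by an input $u\subseteq P$, and mask the shift-free atoms with $P$. Express $v=u\ll1$ by $v=(2u)\mathbin\&P$. This completes the case $s=1$.

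*Shift by $f$.* Let $(w_1,w_2,w_3)$ be $(\frac13,\frac13,\frac13)$ for nearest rounding and $(\frac13,\frac23,0)$ for directed rounding. Then
$$\hat w_1+\hat w_2+\hat w_3=1\pm2^{-f}. \tag{3}$$
In the first case, the integer nearest to $2^f/3$ is $(2^f\pm1)/3$. In the second, two positive non-integers with sum $2^f$ are rounded in the same direction.

Require an input $\Phi$ with $\Phi+1=2^f$, where the right-hand side is supplied by a constant neuron with bias $1$. For each equation $v=u\ll s$, take three inputs with a common value $U$ and require $U\mathbin\&\Phi=0$. Thus $U=2^fk$ for an integer $k\ge0$.

Add neurons for $Y=\hat w_1U+\hat w_2U+\hat w_3U$, for $Y+u$ and for $U+u$, each computed directly from the inputs. Every product $\hat w_iU$ is an integer. All summands are nonnegative, and each sum is below $\frac52\cdot2^{b-3}$. So the evaluation is exact in any order, and (3) gives $Y=U\pm k$.

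Finally require
$$(Y+u=U\ \lor\ Y=U+u)\ \land\ v=U\mathbin\&P .$$
As $k,u\ge0$, the disjunction is equivalent to $k=u$, whichever sign occurs. Hence $v=2^fu\bmod2^L$. If $L\le b-s-3$, all the intended values are small, which proves the second claim. ∎

*Proof of Theorem 7.* Take $D$ from Lemma 8 with $\mu=16m+|\xi|$. In each case below, the first claim follows directly from Lemmas 8–11.

For the second claim, consider an accepting run of exactly $t\ge1$ steps. It visits at most $\min(t+1,m\kappa)$ cells. Therefore $D$ tiles $\sigma\times t$ for $\sigma=\min(t,\lceil\kappa/16\rceil)$.

*Floating point.* Apply Lemma 10 to $\psi_D$. We have $\sigma\le\lceil2^e/16\rceil\le B-2$ and $\sigma t\le t^2\le p$. So $\psi_D$ is satisfiable at $(p,\sigma)$, and this choice of $s$ is allowed.

*Fixed point with $\kappa\le16$.* Apply Lemma 11 to $\psi_D$ with $s=1$. Here $\sigma=1$, and $L=b-4\ge t$ suffices.

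*Fixed point with $\kappa>16$.* Then $f>16$ and $b>16f$. Put $L=b-f-3$ and $h=\lfloor L/f\rfloor>b/f-3$. We obtain
$$\min(f,h)\ge\kappa-4\ge\sigma,\qquad\max(f,h)\ge\sqrt{fh}\ge\sqrt{b/2}\ge t.$$
If $f\le h$, then $\psi_D$ is satisfiable at $(L,f)$. If $f>h$, first exchange $H$ and $V$ in $D$. This transposes all tilings, and the resulting formula is satisfiable at $(L,f)$. In either case, apply Lemma 11 with $s=f$. ∎

*Proof of Theorem 1.* An input of size $n$ has $k\le n$. By Theorem 3 and monotonicity, it can be decided in time $\mathrm{poly}(n,\lambda_n)$ and space $\kappa_n\,\mathrm{poly}(n)$. The conditions on a scheme bound this time by $O(\lambda_{n^c})$ for some $c$.

Conversely, a language in $\mathrm{NTISP}(\lambda_{n^c},n^c\kappa_{n^c})$ is accepted by a one-tape machine in time $t=O(\lambda_{n^c}^2)$ and space $m\kappa_{n^c}$, with $m=O(n^c)$. For a sufficiently large constant $d\ge c$ and all $n\ge2$, the number $k=n^d$ satisfies $\lambda_k\ge5t^2$ and $\kappa_k\ge\kappa_{n^c}$. Theorem 7, applied to $\mathbb F_k$, gives the reduction. ∎

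*Proof of Corollary 2.* Theorem 3 and Savitch's theorem give all upper bounds except the one for representable weights. In that case $\hat w=w$, so in the proof of Theorem 3 it suffices to multiply by $2^f$. All shifts are then $0$, and Lemma 4 applies with $(q,K)=(b,0)$.

For hardness, apply Theorem 1 to the following schemes.

- For NP, use $\mathrm{Float}(k,3)$.
- For PSPACE, use $\mathrm{Float}(2^k,e)$ with fixed $e$, $\mathrm{Fix}(2^{k+2},0)$ and $\mathrm{Fix}(2^{k+2},2^k)$. The last two have $\kappa\le4$, so the reduction uses only the weights $0,1,2$.
- For NEXPTIME, use $\mathrm{Float}(2^k,k+2)$ and $\mathrm{Fix}(4^{k+1},2^{k+1})$. ∎

This locates the difficulty with the fixed-point part of [Alsmann et al., 2026, Theorem 9]. The automaton in their Lemma 11 processes a product using the current bits and polynomially bounded memory. But the product $\hat wx=w'x+w''2^{-f}x$ links bits that are $f$ positions apart. Their PSPACE bound is valid under each of the three restrictions in Corollary 2.

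At the top of the classification, the format alone can carry the entire instance. We use the following result.

**Proposition 12** ([Gottesman and Irani, 2009, Theorem 2.2])**.** *There are a fixed finite set of tiles, fixed horizontal and vertical adjacency relations, and a fixed tile $\tau_0$ for which the following problem is NEXPTIME-complete: given $s$ in binary, decide whether the $s\times s$ grid has a tiling with $\tau_0$ in all four corners.*

**Theorem 13.** *Choose fixed or floating point, a rounding mode and, in fixed point, an overflow mode. There are a fixed single-layer FNN $N$ and fixed BV formulas $\varphi_1,\varphi_2$ such that the set of formats in which $(N,\varphi_1,\varphi_2)$ is positive is NEXPTIME-complete.*

*Proof.* Membership follows from Theorem 3. Write the tiles of Proposition 12 as a domino system $D$, where $I$ and $Z$ both say that the tile is $\tau_0$. Extend $\psi_D$ by $R=\mathit{all}$ and by the following conditions on fresh variables:
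$$
\begin{gathered}
(o\ll s)\ne0,\qquad\eta\subseteq\mathit{row},\qquad\eta\ll1=o\ll s,\\
\mathit{last}=\eta\mid(\mathit{last}\ll s),\qquad\mathit{diag}=o\mid((\mathit{diag}\ll1)\ll s),\\
\omega=\mathit{last}\mathbin\&\mathit{diag},\qquad\omega\ne0,\qquad\omega\ll1=0,\\
\zeta\subseteq\mathit{col},\qquad\zeta\ne0,\qquad\zeta\ll s=0,\qquad(\eta\mid\zeta\mid\omega)\subseteq I(\boldsymbol T).
\end{gathered}
$$
The first line says that $s<L$ and $\eta=\{s-1\}$. By the second line, $\mathit{last}$ consists of the positions congruent to $-1$ modulo $s$, and $\mathit{diag}$ of the multiples of $s+1$. The least number in both progressions is $s^2-1$. So the third line says that $L=s^2$ and $\omega=\{s^2-1\}$. The last line forces $\zeta=\{s^2-s\}$ and puts $\tau_0$ in the three corners other than the origin.

The resulting fixed formula is satisfiable at $(L,s)$ iff $s\ge2$, $L=s^2$, and the $s\times s$ grid has the required tiling. Apply Lemma 10 to it, or Lemma 11 with the long shift. For $s\ge2$, the grid can be tiled iff the resulting fixed instance is positive in
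$$\mathrm{Float}(s^2,\lceil\log_2s\rceil+3),\qquad\text{respectively}\qquad\mathrm{Fix}(s^2+s+3,\ s).$$
Both formats are computable from $s$ in polynomial time. ∎

## 6 Outlook

The table shows some points of the classification. Here "poly" and "exp" stand for $n^{O(1)}$ and $2^{n^{O(1)}}$.

| Arithmetic | Length | Further restriction | Complete for |
|---|---|---|---|
| floating point | poly | none | NP |
| floating point | exp | $e=O(\log n)$ | PSPACE |
| floating point | exp | $e=O(\log^2n)$ | $\mathrm{NTISP}(\exp,\ n^{O(\log n)})$ |
| floating point | exp | none | NEXPTIME, even for a fixed network and specification |
| fixed point | exp | $f$ or $b/f$ poly | PSPACE |
| fixed point | exp | representable weights | PSPACE |
| fixed point | exp | none | NEXPTIME, even for a fixed network and specification |

Complexity beyond NP requires long mantissas or long fixed-point words. The need for more than polynomial space has a different source in each arithmetic. In floating point it is the exponent range, and the witnesses in Lemma 10 involve no rounding error at all. In fixed point it is the rounding of the weights.

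The networks of Theorem 13 have constant size, which we have not tried to minimise. It would be interesting to know how few neurons suffice. A second question is whether linear specifications admit a similarly exact classification by format, since our lower bounds rely on bitwise operations.

## References

- E. Alsmann, M. Lange, M. Sälzer. The complexity of verifying feedforward neural networks in quantised settings. arXiv:2605.29537, 2026.
- P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
- D. Gottesman, S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *FOCS*, 2009. Full version: arXiv:0905.2419.
- T. A. Henzinger, M. Lechner, Đ. Žikelić. Scalable verification of quantized neural networks. *AAAI*, 2021. arXiv:2012.08185.
- G. Katz, C. Barrett, D. L. Dill, K. Julian, M. J. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
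- G. Kovásznai, A. Fröhlich, A. Biere. Complexity of fixed-size bit-vector logics. *Theory of Computing Systems* 59, 2016.
- B. Monien, I. H. Sudborough. Bandwidth constrained NP-complete problems. *Theoretical Computer Science* 41, 141–167, 1985.
- M. Sälzer, M. Lange. Reachability is NP-complete even for the simplest neural networks. *Reachability Problems*, 2021.
- P. Wolper, B. Boigelot. On the construction of automata from linear arithmetic constraints. *TACAS*, 2000.

## A Omitted Proofs from Sections 4 and 5

*Proof of Lemma 5.* Let $w=a/c\ne0$ with $1\le|a|,c\le2^n$. We use modular exponentiation, as in [Alsmann et al., 2026, Lemma 15].

A number $w'+w''2^{-\pi}$ can be compared with a given rational in polynomial time. Either $\pi$ is small enough to write the number out, or $w''$ matters only when $w'$ equals the given rational.

In fixed point, compute $a2^f\bmod2c$. This gives the fractional part of $w2^f$ and the parity of its floor. It therefore determines the integer $\rho$, with $|\rho|<c$, for which $w$ rounds to $w+(\rho/c)2^{-f}$.

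Overflow is possible only if $b-f\le n+2$. Saturation then returns $-2^{b-f-1}$ or $2^{b-f-1}-2^{-f}$. Wrap-around subtracts a multiple of $2^{b-f}$, which is found by binary search. All these results have the required form.

In floating point, if $p\le n$ then $\hat w$ has polynomial size and is computed directly. Otherwise let $V=\lfloor\log_2|w|\rfloor\in[-n,n]$. If $|w|$ lies between the least and the greatest positive number of the format, then $w$ is rounded to the grid $2^{V-p}\mathbb Z$. The preceding calculation gives $\hat w=w+(\rho2^V/c)2^{-p}$. In the remaining case $B\le n+1$, and $\hat w$ is one of $0$, $\pm2^{1-B}$ and $\pm(2^{B+1}-2^B2^{-p})$. ∎

*Proof of Lemma 6.* We delete or duplicate bit positions, in the spirit of the small-model arguments for bitwise formulas in [Kovásznai et al., 2016].

Let $m-3$ be the total number of inputs, parameters and intermediate values of $N$, so $m=O(n)$. Put
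$$d=n+3,\qquad e_0=d+m^2+n+2.$$
For $e\ge e_0$, all nonzero parameters are within the range of the format, so their quantised values do not depend on $e$.

Consider an evaluation witnessing a positive answer for some $e\ge e_0$. Form a bit matrix with $m$ rows and $e$ columns. Its rows are the exponent fields of all the values just counted, together with three special rows $0$, $B$ and $2B+1$. Call $\lfloor E/2^d\rfloor$ the *high part* of a row $E$. Mark the following columns.

- Mark the lowest $d$ columns and the highest column.
- For each false atom whose sides differ within the exponent field, mark one column where they differ.
- For each pair of rows with different high parts, mark the highest column where they differ. The high parts differ by exactly one iff, in all their lower columns, the larger has a 0 and the smaller has a 1. If this fails, also mark a column where it fails.

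Fewer than $e_0$ columns are marked. Choose an unmarked column, and either duplicate it in place or, if $e>e_0$, delete it. Keep all signs and mantissas. We show that this gives a witness for $e+1$ or $e-1$, respectively, which proves the lemma.

The special rows retain their forms $0\cdots0$, $01\cdots1$ and $1\cdots1$. The markings preserve the order of any two high parts, and whether they differ by $0$, by $1$, or by more. Consequently:

(∗) The difference of any two rows is either unchanged, or keeps its sign and exceeds $2^d$ in absolute value both before and after the operation.

Comparison with the special rows shows that all encodings remain valid and all types are preserved. The quantised parameters keep their values, because the exponent field of a nonzero parameter is within $n$ of $B$. ReLU steps remain correct.

Every atom keeps its truth value. Indeed, the constants in the formulas vanish at all affected positions, no new column pattern appears, and each false atom retains a witnessing position.

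It remains to check additions and multiplications. Multiply an inequality of (1) by $2^{B+2p+n+2}$. It becomes a condition on the sign of a sum $\sum_ic_i2^{E_i}$ with at most three terms, where the $E_i$ are the exponent fields of the operands and the result. A quantised weight is absorbed into its coefficient. It is a multiple of $2^{-n-p}$ of absolute value at most $2^n$. So the $c_i$ are integers with $|c_i|\le2^C$, where $C=2p+2n+4$. They depend only on signs, mantissas, types and weights, and are thus unchanged.

Sort the $E_i$ and split them into groups wherever consecutive values differ by more than $C+1$. If a group with least exponent $E$ has nonzero sum, this sum has absolute value at least $2^E$. All lower groups together contribute at most $2\cdot2^C\cdot2^{E-C-2}<2^E$. The sign of the whole sum is therefore that of the highest group with nonzero sum, or zero if there is none.

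Since $p<2^n$, we have $2^d\ge C+1$. By (∗), the groups, their order and the differences within them are unchanged. Hence so is the sign. ∎

*Proof of Lemma 8.* A *square* is a tuple of labels (south, north, west, east), where $-$ is the empty label. We allow the following squares, for all tape symbols $a$ and states $q'$:

- the copying square $(a,a,-,-)$;
- the acting square $((q,a),a',-,(q',\mathrm R))$ for each transition $(q,a)\to(q',a',\mathrm R)$, and $((q,a),a',(q',\mathrm L),-)$ for each transition $(q,a)\to(q',a',\mathrm L)$;
- the receiving squares $(a,(q',a),(q',\mathrm R),-)$ and $(a,(q',a),-,(q',\mathrm L))$.

Consider a row of matching squares whose outer west and east labels are empty. Its nonempty west and east labels pair off acting squares with adjacent receiving squares. So if its south side is a configuration, its north side is a successor configuration. Conversely, every step that stays within the row arises in this way.

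A tile consists of $\mu$ matching squares and four flags *left*, *right*, *bottom* and *acc*. It has $O(\mu)$ bits. It is *valid* if it satisfies the following conditions.

- If *left* is set, its west label is empty. If *right* is set, its east label is empty.
- If *bottom* is set, its south side is the initial configuration on $\xi$, padded to $\mu$ cells, when *left* is set, and all blanks otherwise.
- If *left* and *acc* are set, its north side contains an accepting state.

All four formulas of $D$ require their tiles to be valid. In addition:

- $I$ requires *left* and *bottom*, and $Z$ requires *right* and *acc*.
- $V(\tau,\tau')$ requires that the north side of $\tau$ equals the south side of $\tau'$, and that the two tiles agree on *left* and on *right*.
- $H(\tau,\tau')$ requires that the adjacent labels match, that the tiles agree on *bottom*, and that *left* is not set in $\tau'$. It permits *acc* in $\tau'$ only if *acc* is set in $\tau$ or the north side of $\tau'$ contains an accepting state.

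These formulas have size polynomial in $\mu$.

In a tiled rectangle, exactly the first column has *left*, the last column has *right*, and the first row has *bottom*. The rows therefore describe a run from the initial configuration. Following the *acc* flags leftwards from the upper right corner leads to an accepting state in the final configuration.

Conversely, take an accepting run of $t$ steps within $\mu\sigma$ cells, and cut its rows of squares into blocks of $\mu$. Set the three border flags on the corresponding borders. Set *acc* in the top row, from the block containing the final head position onwards. This tiles $\sigma\times t$. ∎
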